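# Learning to Bundle from Customers Who Rarely Buy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who shows an ancillary product only to buyers of a focal product learns little about customers who seldom buy. These customers hardly affect unbundled revenue, yet they can decide whether a bundle would earn more. We determine what this costs in the model of Wang, Li and Talluri, for logistic shocks whose scales have ratio $\rho<1$ (focal to ancillary). (a) With one switch from unbundling to bundling, the minimax regret is $\tilde\Theta(\sqrt T+d^\rho T^{1-\rho})$, so $\sqrt T$ regret is possible exactly when $\rho\ge1/2$. (b) For $\rho<1/2$ we find the regret exponent for every number of switches, and it always exceeds $1/2$. (c) Subsidizing the focal product improves the exponent exactly as much as a second switch does. The lower bounds hold even when 90% of customers buy the focal product.

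## 1 Introduction

Consider an airline that sells fares and bags separately and may move, once and for all, to an inclusive fare. It must predict the revenue of the bundle without ever offering it. Wang, Li and Talluri [1] introduced this problem and proved a regret bound of $O(d\log T\sqrt{T/q^*})$. Here $d$ is the number of covariates, $T$ is the horizon, and $q^*$ is the average focal purchase probability at optimal unbundled prices. They interpret $q^*$ as the rate at which the ancillary is learned.

Their bound also hides a factor $1/\nu$, the inverse curvature of the log-likelihood. For logistic shocks, $1/\nu\ge e^{\bar\theta}$, where $\bar\theta$ bounds the parameter norms. The guarantee is therefore empty if one segment buys with probability about $1/\sqrt T$. In logistic bandits, the same factor can be removed from the leading term of the regret. We ask whether it can be removed here.

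The answer depends on the tails of the two shocks. A segment that buys the focal product with small probability $q$ would buy the bundle with probability of order $q^\rho$. After $n$ unbundled periods, its bundle revenue is known to accuracy about $q^\rho/\sqrt{nq}$. For $\rho<1/2$ this error *grows* as $q$ decreases.

We prove the following.

1. With one switch, the minimax regret is $\sqrt T+d^\rho T^{1-\rho}$ up to logarithms, for all $2\le d\le T$. For $\rho\ge1/2$ this removes both $q^*$ and $\nu$ from the bound of [1]. For $\rho<1/2$, no policy has regret $\mathrm{poly}(d,\bar\theta,1/q^*,\log T)\sqrt T$. With Gaussian shocks, $\sqrt T$ regret is impossible whenever the ancillary shock has the larger variance.
2. For $\rho<1/2$, $S$ switches and fixed $d>S$, the minimax regret is $\tilde\Theta(T^{\alpha_S})$ for an explicit $\alpha_S>1/2$. When $\rho=1/3$, the first exponents are $2/3,\ 4/7,\ 12/23,\ 24/47$.
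3. For $\rho<1/2$ and fixed $d$, one switch combined with negative focal prices gives minimax regret $\tilde\Theta(T^{\alpha_2})$.

Section 2 discusses earlier work and §3 gives the model. Sections 4–6 treat the three scenarios, and the proofs are in the appendices.

## 2 Literature Review

### 2.1 Pricing of focal-ancillary products

For one product with known shock distribution, logarithmic regret is attainable [2, 3]. Simchi-Levi, Sun and Zhang [4] learn add-on discounts, and Stradi et al. [5] learn prices of sequentially displayed items. Neither paper involves an irreversible choice of format. The closest work is [1], which proves only upper bounds.

### 2.2 Bandits and functional estimation

Faury et al. [6] and Abeille et al. [7] remove the exponential curvature factor from the leading regret term of logistic bandits. Jun et al. [8] show that it can be necessary in pure exploration. We show that irreversibility can force such a factor into the leading term of cumulative regret, already for $d=2$.

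For two-armed bandits with $S$ switches, Simchi-Levi and Xu [9] find the exponent $1/(2-2^{1-S})$, building on batched bandits [10, 11]. We borrow their geometric schedules and their partition by switching times. Their exponent is our limit as $\rho\to0$. For $\rho>0$, each format carries partial information about the other, which changes the rates.

Our dependence on $d$ comes from a connection with estimating power sums $\sum_i q_i^\rho$, where Jiao et al. [12] also find a transition at $1/2$. We use the moment-matching method of [13, 14], and we follow [12] in treating small and large probabilities separately. The Hellinger analysis of maximum likelihood [15] and one-step corrections [16] are classical.

## 3 Model

In period $t$ the seller fixes a format $A_t\in\{u,b\}$ (unbundling or bundling), observes $X_t\in\mathbb R^d$, posts prices and observes purchases. The customer's *type* is $v=(v_f,v_a)=(X_t^\top\theta_f^*,X_t^\top\theta_a^*)$, and $v_b=v_f+v_a$. The two products have utilities $v_f+\epsilon_f$ and $v_a+\epsilon_a$, and the bundle has their sum.

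Let $\sigma(z)=1/(1+e^{-z})$. The shocks are independent, with distribution functions $\sigma(z)$ and $\sigma(\rho z)$ for a known $\rho\in(0,1)$. Let $G$ be the distribution function of their sum. Under unbundling, the focal product sells with probability $\sigma(v_f-p_f)$, and a buyer adds the ancillary with probability $\sigma(\rho(v_a-p_a))$. The bundle sells with probability $G(v_b-p_b)$.

### 3.1 Assumptions

**Assumption 1.**

(a) The $X_t$ are i.i.d. from an unknown law, with $\|X_t\|_2\le1$ and positive definite second moment. Also $\|\theta_f^*\|_2,\|\theta_a^*\|_2\le T$.

(b) Almost surely, the type lies in $\mathcal V=(-\infty,M]\times[-M,M]$ and its optimal prices are nonnegative.

Here $M\ge M_0(\rho)$ is a fixed constant. Unless stated otherwise, prices lie in $[0,\bar p]$, where the constant $\bar p$ exceeds the optimal prices of all types in $\mathcal V$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\rho,M,\bar p$. We assume $2\le d\le T$ and $T\ge C$, and write $\beta=d\log T$.

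We depart from [1] in two ways. The parameter norm is not treated as a constant, which admits customers who rarely buy. Also, the condition on optimal prices is imposed on the true parameters and not on a whole ball. The last part of Theorem 2 needs neither change.

### 3.2 Selling strategy with known parameters

Let $R(z)=\max_p p\,\sigma(z-p)$. The first-order condition gives $R+\log R=z-1$, the optimal price $1+R$, and the purchase probability $R'=R/(1+R)$. The optimal ancillary revenue, unbundled revenue and prices are therefore
$$r_a^*=\frac{R(\rho v_a)}{\rho},\qquad r_u^*=R(v_f+r_a^*),\qquad p_a^*=\frac1\rho+r_a^*,\qquad p_f^*=1+r_u^*-r_a^*=v_f-\log r_u^*.\tag{1}$$
Let $r_b^*=\max_p p\,G(v_b-p)$. The gain from bundling is $\delta(v)=r_b^*-r_u^*$, and $\Delta$ denotes its mean over customers.

### 3.3 Performance measure

An *$S$-switch policy* starts unbundled and changes format at most $S$ times, at adaptively chosen moments. Its $j$th switch follows period $t_j\ge0$, with $t_j=T$ if there is no such switch and $t_0=0$. *Phase $j$* consists of the periods in $(t_{j-1},t_j]$.

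As in [1], the regret is $T\max\{\mathbb Er_u^*,\mathbb Er_b^*\}$ minus the expected revenue. Since $A_t$ is chosen before $X_t$ is seen,
$$\mathrm{Reg}=|\Delta|\,\mathbb E[\text{number of periods in the worse format}]+\mathbb E\sum_t\big(r^*_{A_t}-\text{revenue}_t\big).$$
The two terms are nonnegative, and we call them the *strategy regret* and the *pricing regret*. Let $\mathcal R_S$ be the minimax regret of $S$-switch policies under Assumption 1.

## 4 One-Switch Setting

### 4.1 Algorithm

Let $\mathcal G$ be the product of two $1/T$-nets of the ball of radius $T$, with $|\mathcal G|\le(3T^2)^{2d}$. For $\theta\in\mathcal G$, let $v^\theta(x)$ be the projection of $(x^\top\theta_f,x^\top\theta_a)$ onto $\mathcal V$. Let $\hat\theta_t\in\mathcal G$ maximize the likelihood of the first $t$ outcomes under these types. *Greedy pricing* posts in period $t$ the optimal prices of $v^{\hat\theta_{t-1}}(X_t)$, projected onto $[0,\bar p]$.

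To estimate $\Delta$, we correct the plug-in estimate, but only for customers who buy often enough. Let $y_t\in\{0,1\}^2$ record the focal and ancillary sales. Let $\mu_p(v)$ be its mean at prices $p$, and let $J_p(v)$ be the Jacobian of $\mu_p$. For $n<t\le2n$ and $\hat v=v^{\hat\theta_n}(X_t)$, put
$$Z_t=\delta(\hat v)+\mathbf 1\{e^{\hat v_f}\ge\beta/n\}\,\nabla\delta(\hat v)^\top J_{p_t}(\hat v)^{-1}\big(y_t-\mu_{p_t}(\hat v)\big).$$

> **Algorithm 1.** Price greedily and start unbundled. For each power of two $n\ge\beta$, at the end of period $2n$, switch to bundling if
> $$\hat\Delta_n:=\frac1n\sum_{t=n+1}^{2n}Z_t\;>\;w_n:=C_0\Big(\sqrt{\log T/n}+(\beta/n)^\rho\Big).$$

In all our algorithms, $C_0$ is a sufficiently large constant.

**Theorem 1.** For every $\rho\in(0,1)$,
$$c\left(\sqrt T+\frac{d^\rho T^{1-\rho}}{(\log d)^{2\rho/(1-\rho)}}\right)\le\mathcal R_1\le C\left(\sqrt{T\log T}+(d\log T)^\rho\,T^{1-\rho}\right).$$
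Algorithm 1 attains the upper bound. The lower bound uses only instances with $q^*\ge0.9$ and parameter norms $O(\sqrt d\log T)$.

**Theorem 2.** There are $c,C,q_0>0$, depending only on $\rho$, such that the following holds for $0<q\le q_0$ and $T\ge1/q$. There are two instances with $q^*\ge0.9$ such that every one-switch policy has, on one of them,
$$\mathrm{Reg}\ge c\,q^{\rho-1/2}\sqrt T.$$
For $d=2$, their parameter norms are at most $\log(1/q)+C$. If $T\ge q^{2\rho-3}$, the bound holds even for policies that post arbitrary real prices.

The last statement covers every price range, so it applies under the exact assumptions of [1]. For $\rho<1/2$ and fixed large $\bar\theta$, it gives regret at least $c\,e^{(1/2-\rho)\bar\theta}\sqrt T$ for all large $T$. This is consistent with [1, Theorem 4], but the exponential factor hidden there cannot be made polynomial.

The obstruction is not special to logistic shocks.

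**Proposition 1.** Let the shocks be independent centered Gaussians with variances $s_f^2$ and $s_a^2$. Every one-switch policy with nonnegative prices has regret at least $T^{s_a^2/(s_f^2+s_a^2)-o(1)}$ on some instance with $d=3$, parameter norms $O(\sqrt{\log T})$, positive optimal prices, and $q^*$ bounded away from zero.

### 4.2 Regret Analysis

For $v,v'\in\mathcal V$, define
$$m=\max(e^{v_f},e^{v_f'}),\qquad \ell=\min(1,\|v-v'\|_1),\qquad \ell_b=\min(1,|v_b-v_b'|),$$
$$D_u=m\ell^2,\qquad D_b=m^\rho\ell_b^2 .$$
The quantity $D_A$ measures both the information and the pricing loss of a period in format $A$. Write $H^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$.

**Lemma 1 (Single-period bounds).** Let $P,P'$ be the outcome laws of $v,v'$ in format $A$, at any common prices in $[0,\bar p]$.

(a) $|r_u^*(v)-r_u^*(v')|\le Cm\ell$ and $|r_b^*(v)-r_b^*(v')|\le Cm^\rho\ell_b$. Moreover, $\delta$ and its first two derivatives are $O(e^{\rho v_f})$.

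(b) If $v$ has nonnegative optimal prices, charging it the projected optimal prices of $v'$ loses at most $CD_A$.

(c) $H^2(P,P')\ge cD_A$. If $\ell<1$, then $\mathrm{KL}(P\|P')\le CD_A$.

Let $\bar D_A(\theta)$ be the mean over $X$ of $D_A$ between the true type and $v^\theta(X)$. Let $N_A=N_A(t)$ count the periods up to $t$ in format $A$.

**Lemma 2 (Good event).** With probability at least $1-1/T$, we have $N_A(t)\bar D_A(\hat\theta_t)\le C\beta$ for all $t$ and $A$. Under any switching rule, greedy pricing has pricing regret at most $C\min\{\beta\log T,\sqrt{\beta T},\beta^\rho T^{1-\rho}\}$.

Rare buyers therefore make pricing no harder, and the difficulty lies in choosing the format.

**Lemma 3 (Estimating the gain).** With probability at least $1-3/T$, every test performed by Algorithm 1 satisfies $|\hat\Delta_n-\Delta|\le w_n$.

Our lower bounds mix two kinds of customers.

**Lemma 4 (Regular and rare types).** There are $v^0,a_0$, $h_0>0$ and $q_0\in(0,1]$, depending only on $\rho$, such that the following types have positive optimal prices.

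(a) The *regular* types $v^h=v^0+(h,-h)$, for $|h|\le h_0$. They buy the focal product with probability at least $0.99$ at optimal prices. Also $\delta(v^0)=0$ and $\frac{d}{dh}\delta(v^h)\le-c$.

(b) The *rare* types $(\log q,a)$, for $0<q\le q_0$ and $|a-a_0|\le1$. They satisfy $r_a^*\le1/2$, $\delta\asymp q^\rho$ and $\partial\delta/\partial a\ge cq^\rho$.

We choose $M_0$ so that $\mathcal V$ contains these types. In our logistic instances $X$ is a standard basis vector, so each of the $d$ segments can be given any type. The rare segments share probability $1/20$ equally. The others share $19/20$ equally and have a common type $v^h$, so $q^*\ge0.9$. We take $q_0$ small enough that any contribution of the rare segments to $\Delta$ can be cancelled by some $|h|\le h_0/2$.

## 5 Several Switches

Let $\rho<1/2$. A seller with more switches can try the bundle and go back. Bundle sales are informative about rare buyers, but they do not separate $v_f$ from $v_a$. Odd and even phases therefore behave differently. Define
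$$\kappa=\frac{1-2\rho}{1-\rho},\qquad\gamma_0=1+\kappa,\qquad
\gamma_j=\begin{cases}\frac{\kappa}{1+\kappa}\gamma_{j-1}&j\text{ odd},\\[2pt] \frac12\gamma_{j-1}&j\text{ even},\end{cases}\qquad\alpha_S=\frac1{2-\gamma_S}.$$
In particular, $\alpha_1=1-\rho$ and $\alpha_2=(2-2\rho)/(3-2\rho)$.

### 5.1 Algorithm

Put $\Gamma=T^{\alpha_S}$ and $n_j=\Gamma^{2-\gamma_j}$ for $0\le j\le S$. Then $n_S=T$, $n_1^{1-\rho}=\Gamma$, $n_0=n_1^\rho$, and
$$\Gamma=n_j^{(1+\kappa)/2}n_{j-1}^{-\kappa/2}\quad(j\text{ odd}),\qquad\Gamma=n_j\,n_{j-1}^{-1/2}\quad(j\text{ even}).\tag2$$
Let $\tilde\Delta_t=\frac1t\sum_{i\le t}\delta(v^{\hat\theta_t}(X_i))$ and
$$W_t=C_0\sqrt\beta\left(N_u^{-1/2}+\min\big\{N_u^{-\rho},\,N_b^{-\kappa/2}N_u^{-(1-\kappa)/2}\big\}\right).$$

> **Algorithm 2.** Price greedily. Alternate the formats in phases of lengths $\lceil n_1\rceil,\dots,\lceil n_S\rceil$, starting unbundled. As soon as $|\tilde\Delta_t|>W_t$, commit to bundling if $\tilde\Delta_t>0$ and to unbundling otherwise.

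The schedule uses at most $S-1$ switches, and the commitment uses at most one more.

### 5.2 Regret Analysis

**Theorem 3.** Let $\rho<1/2$ and $S\ge1$. Algorithm 2 has regret at most $CS\sqrt{d\log T}\;T^{\alpha_S}$. If $d>S$ and $T^{\gamma_S}\ge C$, then $\mathcal R_S\ge cS^{-3}T^{\alpha_S}$, even over instances with $q^*\ge0.9$.

**Corollary 1.** Let $\log\log T\le d\le\mathrm{polylog}\,T$. The number of switches needed for regret $\sqrt T\,\mathrm{polylog}\,T$ is one if $\rho\ge1/2$, and $\Theta(\log\log T)$ if $\rho<1/2$.

## 6 Subsidized Focal Product

A seller with one switch could instead pay reluctant customers to take the focal product, and so observe their ancillary choices. Put $\Lambda=\rho^{-1}\log T$ and $k=\lceil T^{\alpha_2}\rceil$.

> **Algorithm 3.** For $k$ periods, unbundle with $p_a=0$ and $p_f$ uniform on $[-\Lambda,0]$. These periods enter the likelihood but are not counted in $N_u$. Afterwards price greedily, and switch to bundling once
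> $$\tilde\Delta_t>W_t':=C_0\sqrt{\beta\Lambda}\,\big(N_u^{-1/2}+N_u^{-\rho}k^{\rho-1/2}\big).$$

**Theorem 4.** Let $\rho<1/2$ and allow arbitrary real focal prices. The minimax one-switch regret lies between $cT^{\alpha_2}$ and $C\sqrt d\,T^{\alpha_2}\log T$. Algorithm 3 attains the upper bound, and the lower bound holds over instances with $q^*\ge0.9$.

## 7 Comments and Conclusion

The average purchase probability $q^*$ does not determine how hard it is to learn whether to bundle. Once some customers rarely buy, the ratio of the shock scales sets the regret exponent. Below $\rho=1/2$, subsidies and extra switches help, but neither subsidies nor any fixed switching budget gives $\sqrt T$ regret in all dimensions.

Several questions remain. Our algorithms search a net whose size is exponential in $d$. Theorems 3 and 4 determine the exponent of $T$ but not that of $d$. For Gaussian shocks we prove only a lower bound.

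## Appendix A: Analysis of the Revenue Functions and the MLE

### A1 Proof of Lemma 1

We have $G(z)=\mathbb E\,\sigma(\rho(z-\epsilon_f))$. The functions $\sigma,\sigma',|\sigma''|$ are at most $e^z$, and $\mathbb Ee^{-\rho\epsilon_f}<\infty$ because $\rho<1$. Restricting the expectation to $|\epsilon_f|\le1$ gives lower bounds. Thus, for $z\le2M$,
$$G(z)\asymp G'(z)\asymp e^{\rho z},\qquad|G''(z)|\le Ce^{\rho z},\qquad1-G(z)\ge c.\tag3$$

A convolution of log-concave densities is log-concave, so $\psi=G/G'$ is positive, smooth and nondecreasing. The optimal bundle price is the unique root of $p=\psi(v_b-p)$. Its derivative in $v_b$ is $\psi'/(1+\psi')\in[0,1)$. It is therefore positive, Lipschitz and bounded on $\mathcal V$.

The envelope theorem gives $(r_b^*)'=G(v_b-p_b^*)$. By (3),
$$r_b^*\asymp(r_b^*)'\asymp e^{\rho v_f},\qquad|(r_b^*)''|\le Ce^{\rho v_f}.\tag4$$
Next, $R$, $R'$ and $R''=R/(1+R)^3$ are at most $e^z$. By (1), $r_u^*$ and its first two derivatives are $O(e^{v_f})$, and the unbundled prices are bounded and Lipschitz on $\mathcal V$.

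(a) Use the derivative bounds when $\ell<1$ (respectively $\ell_b<1$), and the bounds on the values otherwise.

(b) As a function of prices in $[0,\bar p]$, the revenue has Hessian $O(e^{v_f})$ under unbundling and $O(e^{\rho v_f})$ under bundling. Its gradient vanishes at the optimum, which lies in this range. The posted prices are within $C\ell$ (respectively $C\ell_b$) of the optimum. Apply Taylor's theorem.

(c) If $g'(z)\asymp e^{\lambda z}$ on a left half-line, with $\lambda>0$, integration gives
$$|g(z)-g(z')|\asymp e^{\lambda\max(z,z')}\min(1,|z-z'|).$$
Taking $g=\sqrt G$ shows $H^2\ge cD_b$ under bundling.

Under unbundling, let $s,s'$ be the focal purchase probabilities. Then $H^2=H_f^2+\sqrt{ss'}\,H_a^2$, where $H_f$ and $H_a$ compare the focal and the conditional ancillary outcomes. Taking $g=\sqrt\sigma$ gives
$$H_f^2\ge cm\min(1,|v_f-v_f'|)^2,\qquad H_a^2\ge c\min(1,|v_a-v_a'|)^2 .$$
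If $|v_f-v_f'|\ge1$, the first bound suffices. Otherwise $\sqrt{ss'}\ge cm$, and the two bounds together give $H^2\ge cD_u$.

Finally, let $\ell<1$. The no-purchase outcome has probability at least $c$. Every other outcome has probability of order $m$ (respectively $m^\rho$). The two laws differ by $O(m\ell)$ (respectively $O(m^\rho\ell_b)$). Hence $\mathrm{KL}\le\chi^2\le CD_A$. ∎

### A2 Proof of Lemma 2

Let $\mathcal F_t$ contain the history through period $t$ and the switching decisions made at its end. Let $L_t(\theta)$ be the likelihood ratio of $\theta$ against the truth. By Lemma 1(c),
$$\mathbb E\big[\sqrt{L_t(\theta)/L_{t-1}(\theta)}\,\big|\,\mathcal F_{t-1}\big]\le1-c\bar D_{A_t}(\theta).$$
So $\sqrt{L_t(\theta)}\exp\big(c\sum_AN_A(t)\bar D_A(\theta)\big)$ is a nonnegative supermartingale starting at one. By the maximal inequality and a union bound, with probability at least $1-1/T$ it stays below $T|\mathcal G|$ for all $t$ and all $\theta\in\mathcal G$.

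Since $\sigma'\le\min(\sigma,1-\sigma)$ and $G'\le\min(G,1-G)$, each log-likelihood term is 1-Lipschitz in the type for $\|\cdot\|_1$, at any real prices. Some net point has all its types within $2/T$ of the truth. Hence $L_t(\hat\theta_t)\ge e^{-2}$, and the first claim follows from $\log(T|\mathcal G|)\le C\beta$.

By Lemma 1(b), the conditional pricing loss in period $t+1$ is at most $C\bar D_{A_{t+1}}(\hat\theta_t)$. The pricing regret is thus at most $C+C\sum_{n\le T}\min(1,\beta/n)$. Bounding the summand by $\beta/n$, $(\beta/n)^{1/2}$ or $(\beta/n)^\rho$ gives the second claim. ∎

## Appendix B: Proofs of Section 4

### B1 Proof of Lemma 3

Fix $n$ and put $\tau=\beta/n\le1$. Condition on a history $\mathcal F_n$ in which the seller has not switched and $\bar D_u(\hat\theta_n)\le C\tau$. Consider a period $t\in(n,2n]$ with true type $v$. Put $\hat q=e^{\hat v_f}$, and let $m,\ell,D_u$ refer to the pair $(v,\hat v)$.

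The matrix $J_p(\hat v)$ is triangular, with entries $O(\hat q)$ and diagonal entries at least $c\hat q$. So the row vector $\nabla\delta^\top J_p^{-1}$ in $Z_t$ has norm at most $C\hat q^{\rho-1}$. In particular $|Z_t|\le C\tau^{\rho-1}$.

We bound the bias $|\mathbb E[Z_t\mid\mathcal F_{t-1},X_t]-\delta(v)|$ in three cases.

- If $\hat q<\tau$, it is at most $Cm^\rho$. Either $m\le e\tau$, or else $\ell=1$ and $m^\rho\le\tau^{\rho-1}D_u$.
- If $\hat q\ge\tau$ and $\ell=1$, it is at most $Cm^\rho+C\tau^{\rho-1}m\le C\tau^{\rho-1}D_u$.
- If $\hat q\ge\tau$ and $\ell<1$, expand $\delta$ and $\mu_p$ at $\hat v$. The linear terms cancel. The second derivatives are $O(m^\rho)$ and $O(m)$, so the bias is at most $Cm^\rho\ell^2+C\tau^{\rho-1}m\ell^2\le C\tau^{\rho-1}D_u$.

In each case the bias is at most $C(\tau^\rho+\tau^{\rho-1}D_u)$. Averaging over $X_t$ gives $|\mathbb E[Z_t\mid\mathcal F_{t-1}]-\Delta|\le C\tau^\rho$.

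Given $X_t$, the correction term has second moment at most $C\hat q^{2\rho-2}m\,\mathbf 1\{\hat q\ge\tau\}$. This is at most $C(1+\tau^{2\rho-1})$ if $\ell<1$, and at most $C\tau^{2\rho-2}D_u$ if $\ell=1$. Hence $\mathbb E[Z_t^2\mid\mathcal F_{t-1}]\le C(1+\tau^{2\rho-1})$.

We use Freedman's inequality [17] in the following form. If $n$ martingale differences are bounded by $K$ and have conditional variances at most $V$, their average has absolute value at most $C(\sqrt{V\log T/n}+K\log T/n)$ with probability at least $1-2T^{-2}$. Since $\log T/n\le\tau$, here this bound is at most $C(\sqrt{\log T/n}+\tau^\rho)$. A union bound over $n$ and Lemma 2 finish the proof. ∎

### B2 Proof of the upper bound in Theorem 1

The failure of Lemma 3 costs $O(1)$, so assume that its event holds. If $\Delta\le0$, the algorithm never switches and has no strategy regret.

If $\Delta>0$, the loss is $\Delta t_1$. When $t_1\le4\beta$, this is at most $C\min(\beta,T)\le C\beta^\rho T^{1-\rho}$. Otherwise take a power of two $n\in[t_1/4,t_1/2)$. The test at time $2n$ did not trigger the switch, so $\Delta\le2w_n$ and
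$$\Delta t_1\le8nw_n\le C\big(\sqrt{T\log T}+\beta^\rho T^{1-\rho}\big).$$
Lemma 2 bounds the pricing regret. ∎

### B3 Proof of Lemma 4

(a) As $z\to\infty$, $R(z)=z-\log z+O(1)$. By (1),
$$r_u^*(z,z)=2z-(1+1/\rho)\log z+O(1).$$
For this type, by (3) and symmetry, the bundle price $2z-\rho^{-1}\log z$ is refused with probability $O(1/z)$. So $\delta(z,z)\ge\log z-O(1)$, which is positive for large $z$. On the other hand, $\delta(z,a)\to-R(z)<0$ as $a\to-\infty$. Hence $\delta(v^0)=0$ for some $v^0=(z,a)$ with $a<z$.

At this type, $R(z)\le r_u^*\le2z$. For a large fixed $z$, (1) gives $p_f^*>0$ and a purchase probability above $0.99$. Along $v^h$, the bundle revenue is constant, while $r_u^*$ has derivative $R'(v_f+r_a^*)(1-R'(\rho v_a))>0$. Continuity gives $h_0$.

(b) Choose $a_0$ with $r_a^*(a_0+1)\le1/2$, so that $p_f^*\ge1/2$. By (4), $r_b^*$ and its derivative are of order $q^\rho$. In contrast, $r_u^*$ and its derivative are $O(q)$. Take $q_0$ small. ∎

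### B4 Proof of Theorem 2

Let $B=\{t_1\le T/2\}$. If two instances have $\Delta_+\ge g$ and $\Delta_-\le-g$, their strategy regrets give
$$\mathrm{Reg}_++\mathrm{Reg}_-\ge\frac{gT}2\big(\mathbb P_+(B^c)+\mathbb P_-(B)\big).\tag5$$

Use one rare segment, of type $(\log q,a_0\pm\eta)$ with $\eta=1/(3\sqrt{qT})$. Choose a common $h$ so that $\Delta_+=-\Delta_-$. By Lemma 4, we may take $g=cq^\rho\eta$.

Before the switch, the instances differ only in the ancillary choices of rare customers who buy the focal product. Bernoulli laws with logits $z,z'$ have divergence at most $(z-z')^2/8$. So the histories up to $t_1$ satisfy $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le\eta^2K/2$, where $K$ is the expected number of such purchases under $\mathbb P_-$.

At a price $p_f\ge-2$, a rare customer buys with probability at most $e^2q$. At a price $p_f<-2$, a purchase probability $s$ yields expected revenue at most $(p_f+r_a^*)s\le-s$, and hence pricing loss at least $s$. Thus $K\le e^2qT$ for nonnegative prices, and $K\le e^2qT+\mathrm{Reg}_-$ in general.

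If $T\ge q^{2\rho-3}$, then $qT\ge q^{\rho-1/2}\sqrt T$, so we may assume $\mathrm{Reg}_-\le qT$. In both cases $K\le9qT$, and the divergence is at most $1/2$. Pinsker's inequality gives $|\mathbb P_+(B)-\mathbb P_-(B)|\le1/2$. Now apply (5). ∎

### B5 Proof of the lower bound in Theorem 1

Theorem 2 with $q=q_0$ gives $c\sqrt T$. With $q=1/T$ it gives $cT^{1-\rho}$, which settles bounded $d$. So let $k=d-1$ exceed a large constant. We use $k$ rare segments of types $(\log q_i,a_0)$. Put
$$r=\frac k{2T}\le\frac12,\qquad\bar q=\frac{q_0r}2,\qquad L=\lceil\log_2(8k)\rceil .$$

**Step 1: polynomial approximation.** The function $\phi(q)=\delta(\log q,a_0)$ satisfies $c_1q^\rho\le\phi(q)\le C_1q^\rho$. Define $\lambda$ and $\xi$ by $C_1\lambda^\rho=c_1/2$ and $\xi^{1-\rho}=c_1/(32C_1L^2)$. Let $I=[\lambda\xi\bar q,\bar q]$, so that $|I|\ge\bar q/2$.

Let $P$ be a best uniform approximation to $\phi$ on $I$ of degree at most $L$, and let $E$ be its error. Then $E\le C_1\bar q^\rho$ and $\|P\|_\infty\le2C_1\bar q^\rho$. Markov's polynomial inequality, $\|P'\|_\infty\le2L^2\|P\|_\infty/|I|$, gives
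$$P(\xi\bar q)-P(\lambda\xi\bar q)\le8C_1L^2\xi\bar q^\rho=\tfrac{c_1}4(\xi\bar q)^\rho .$$
The same increment of $\phi$ is at least $\frac{c_1}2(\xi\bar q)^\rho$. Therefore
$$E\ge\tfrac{c_1}8(\xi\bar q)^\rho\ge c\,\bar q^\rho L^{-2\rho/(1-\rho)}.\tag6$$

**Step 2: two priors.** We use the duality between approximation and moment matching [13; 14, Appendix E]. For a continuous $\phi$ on a compact interval, with best degree-$L$ error $E$, there are probability measures $\pi_\pm$ on the interval with equal moments up to order $L$ and $\int\phi\,d\pi_+-\int\phi\,d\pi_-=2E$.

Draw the $q_i$ independently from $\pi_+$, or independently from $\pi_-$. All resulting parameter norms are $O(\sqrt d\log T)$, and hence at most $T$. Choose one $h$ so that the two prior means of $\Delta$ are $\pm E/20$. The prior variances are at most $C\bar q^{2\rho}/k$. By (6) and Chebyshev's inequality, for large $k$ we have $\pm\Delta\ge E/40$ with probability at least $7/8$ under the respective prior.

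**Step 3: unbundled sales cannot distinguish the priors.** For all $T$ customers, reveal the covariate, the ancillary utility and the positive part of the focal utility. At nonnegative prices these data almost surely determine every unbundled outcome. Together with the policy's randomness, they determine $B$.

Only the focal data of the rare segments depend on the $q_i$. For type $(\log q,a_0)$, the positive part has a law $Q_q$ with an atom $1/(1+q)$ at zero and density $qe^{-y}/(1+qe^{-y})^2$ on $y>0$. These expressions are analytic for complex $|q|<1$. On $|q|=r$,
$$\|Q_q\|_1\le\frac1{1-r}+\int_0^\infty\frac{re^{-y}}{(1-re^{-y})^2}\,dy=\frac{1+r}{1-r}\le e^{3r}.$$
By Cauchy's formula, $Q_q^{\otimes N}=\sum_{j\ge0}q^j\omega_j$ for signed measures with $\|\omega_j\|_1\le e^{3rN}r^{-j}$. The terms $j\le L$ cancel between the two priors, and $\bar q\le r/2$. Hence
$$\mathrm{TV}\Big(\int Q_q^{\otimes N}d\pi_+,\int Q_q^{\otimes N}d\pi_-\Big)\le e^{3rN}2^{-L}.$$

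Given the covariates, the segments are independent. Each has $N\sim\mathrm{Bin}(T,1/(20k))$ customers. Since $e^{3r}-1\le7r$, we have $\mathbb Ee^{3rN}\le e^{7/40}<2$. The two mixtures are therefore within total variation $2k\,2^{-L}\le1/4$.

**Step 4: regret.** Argue as in (5), discarding the two prior events of probability at most $1/8$. The two Bayes regrets sum to at least
$$\frac E{40}\cdot\frac T2\Big(1-\frac14-\frac18-\frac18\Big)=\frac{ET}{160}.$$
Since $\bar q\asymp d/T$, (6) completes the proof. ∎

### B6 Proof of Proposition 1

Put $\rho=s_f^2/(s_f^2+s_a^2)$, and consider the types $v(z)=(-z,-\sqrt z)$ as $z\to\infty$. Their ancillary revenue is at most $e^{-cz}$, while the inverse hazard rate of $\epsilon_f$ at $z$ is of order $1/z$. So the unbundled revenue is increasing at $p_f=0$, and by log-concavity the optimal focal price is positive. Each optimal price is at most the relevant inverse hazard rate at zero, and so is bounded.

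Gaussian tail bounds now give $r_u^*\le Ce^{-z^2/(2s_f^2)}$ and
$$\delta(v(z))=\exp\big(-(\rho+o(1))z^2/(2s_f^2)\big).$$
Fix a large $z_0$. The types $v(z_0)$ and $(0,-z_0)$ have positive optimal prices, and $\delta$ is positive at the first and negative at the second.

Let $z=s_f\sqrt{2\log(4T)}$. Give half the customers type $v(z)$ in one instance and $v(2z)$ in the other. Split the other half between the two fixed types, identically in both instances, so that $\Delta_+=-\Delta_-=T^{-\rho+o(1)}$. This half keeps $q^*$ bounded away from zero.

Couple the instances through common covariates and shocks. With probability at least $3/4$, no focal shock reaches $z$, and then all unbundled outcomes agree. Apply (5). ∎

## Appendix C: Proofs of Section 5

### C1 Proof of the upper bound in Theorem 3

We have $\ell_b\le\ell\le1$, $2\rho<1$ and $\rho\kappa+1-\kappa=2\rho$. Hence
$$m\ell\le CD_u^{1/2},\qquad m^\rho\ell_b\le\min\{D_u^\rho,\;D_b^{\kappa/2}D_u^{(1-\kappa)/2}\}.$$
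These bounds are concave in $(D_u,D_b)$. By Lemma 1(a), Jensen's inequality and Lemma 2,
$$|\mathbb E_X\delta(v^{\hat\theta_t}(X))-\Delta|\le W_t/2.$$
By Hoeffding's inequality and a union bound over $\mathcal G$ and $t$, replacing $\mathbb E_X$ by the sample average adds at most $C\sqrt{\beta/t}$. So with probability at least $1-2/T$, we have $|\tilde\Delta_t-\Delta|\le W_t$ for all $t$.

On this event any commitment is correct, and $|\Delta|\le2W_t$ before it. The strategy regret is thus at most $C+2\sum_tW_t$, summed along the schedule. Up to a factor $C\sqrt\beta$, the phases contribute as follows, by (2).

- Phase 1 contributes $n_1^{1-\rho}=\Gamma$.
- An even phase $j$ has $N_u\ge n_{j-1}$, and contributes $n_jn_{j-1}^{-1/2}+n_j^{1-\kappa/2}n_{j-1}^{-(1-\kappa)/2}\le2\Gamma$.
- An odd phase $j\ge3$ has $N_b\ge n_{j-1}$, and contributes $\sqrt{n_j}+n_j^{(1+\kappa)/2}n_{j-1}^{-\kappa/2}\le2\Gamma$.

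The pricing regret is at most $C\sqrt{\beta T}\le C\sqrt\beta\,\Gamma$. ∎

### C2 Proof of the lower bound in Theorem 3

**Base instance.** Since $\gamma_{j-1}\ge2\gamma_j$, each ratio $n_j/n_{j-1}$ is at least $T^{\gamma_S/2}$, which is large by assumption. For each odd $j\le S$, include a rare segment of type $(\log q_j,a_0)$, where
$$q_j=(n_{j-1}/n_j)^{1/(1-\rho)}\le q_0 .$$
Choose $h$ so that $\Delta=0$, and call the resulting law $\mathbb P_0$.

We have $n_jq_j\ge1$, as this is equivalent to $n_{j-1}\ge n_j^\rho$. The latter is an equality for $j=1$. For $j\ge3$ it follows from $n_{j-1}\ge\Gamma\ge\sqrt{n_j}$.

**Alternatives.** Let $\varepsilon=c_0/S$ for a small constant $c_0$. For each $j\le S$ we define two alternatives, with opposite signs of $\Delta$.

For even $j$, change $h$ by $\pm\varepsilon/\sqrt{n_{j-1}}$. Bundle sales are unaffected. By Lemma 1(c), an unbundled period contributes divergence at most $C\varepsilon^2/n_{j-1}$. By Lemma 4 and (2), $|\Delta|\ge c\varepsilon\Gamma/n_j$.

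For odd $j$, change the ancillary valuation of the corresponding rare segment by $\pm\eta$, where $\eta=\varepsilon/\sqrt{n_jq_j}$. An unbundled period contributes at most $Cq_j\eta^2=C\varepsilon^2/n_j$. A bundled period contributes at most $Cq_j^\rho\eta^2=C\varepsilon^2/n_{j-1}$. By Lemma 4 and (2),
$$|\Delta|\ge\frac cS\,q_j^\rho\eta=\frac{c\varepsilon}S\Big(\frac{n_j}{n_{j-1}}\Big)^{\kappa/2}n_j^{-1/2}=\frac{c\varepsilon\Gamma}{Sn_j}.$$

In both cases, a period in the format of phase $j$ contributes at most $C\varepsilon^2/n_j$. A period in the other format contributes at most $C\varepsilon^2/n_{j-1}$.

Let $\zeta_j$ be the largest $t\le n_j/2$ such that at most $n_{j-1}/2$ of the first $t$ periods use that other format. It is a stopping time, because $\mathcal F_t$ contains $A_{t+1}$. By the chain rule, the divergence of $\mathbb P_0$ from either alternative on $\mathcal F_{\zeta_j}$ is at most $C\varepsilon^2$. For small $c_0$, Pinsker's inequality bounds the total variation by $1/(2S+2)$.

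**Switching times.** Define
$$B_j=\{t_{j-1}\le n_{j-1}/2,\ t_j>n_j/2\}\quad(1\le j\le S),$$
$$B_{S+1}=\{t_{S-1}\le n_{S-1}/2,\ t_S\le T/2\}.$$
These events cover all outcomes: consider the first $j\le S$ with $t_j>n_j/2$, if there is one. So one of them has $\mathbb P_0$-probability at least $1/(S+1)$.

Suppose it is $B_j$ with $j\le S$. On this event $\zeta_j=\lfloor n_j/2\rfloor$, so $B_j\in\mathcal F_{\zeta_j}$. Moreover, phase $j$ lasts at least $n_j/4$ periods. Take the alternative of index $j$ under which this phase uses the worse format.

Suppose instead it is $B_{S+1}$. On this event $\zeta_S\ge t_S$, so $B_{S+1}\in\mathcal F_{\zeta_S}$. The final phase lasts at least $n_S/2$ periods. Take the alternative of index $j=S$ under which the final format is worse.

In either case, the regret under the chosen alternative is at least
$$\frac1{2S+2}\cdot\frac{n_j}4\cdot\frac{c\varepsilon\Gamma}{Sn_j}\ge\frac{c\,\Gamma}{S^3}.\qquad∎$$

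### C3 Proof of Corollary 1

For $\rho\ge1/2$, apply Theorem 1. For $\rho<1/2$, note that $(\kappa/2)^S\le\gamma_S\le2^{1-S}$ and $\gamma_S/4\le\alpha_S-1/2\le\gamma_S/2$.

Taking $S=\lceil\log_2\log T\rceil$ gives $T^{\alpha_S}\le e\sqrt T$. Taking $S=\lfloor c\log\log T\rfloor$ gives $\gamma_S\ge(\log T)^{-1/2}$, and hence $\mathcal R_S\ge cS^{-3}e^{\sqrt{\log T}/4}\sqrt T$. Fewer switches cannot do better. ∎

## Appendix D: Proof of Section 6

The lower bound in Theorem 4 is Theorem 2 with $q=T^{-1/(3-2\rho)}$.

For the upper bound, give the first $k$ periods a third label $s$, and define
$$D_s=\ell^2\,\mathbf 1\{m\ge e^{-\Lambda}\}/\Lambda.$$
If $m\ge e^{-\Lambda}$, then $[-\Lambda,0]$ contains a unit interval of prices with $\log m-p_f\in[-1,M+1]$. The outcome law depends on $v_f$ and $p_f$ only through their difference. So Lemma 1(c), with $M+1$ in place of $M$, gives $H^2\ge c\ell^2$ on that interval. Averaging over $p_f$ gives $\mathbb EH^2\ge cD_s$.

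The proof of Lemma 2 now applies with three labels. It additionally yields $k\bar D_s(\hat\theta_t)\le C\beta$ for all $t\ge k$. Since $e^{-\rho\Lambda}=1/T$,
$$m^\rho\ell_b\le D_u^\rho(\Lambda D_s)^{1/2-\rho}+1/T .$$
As in C1, Jensen's and Hoeffding's inequalities give $|\tilde\Delta_t-\Delta|\le W_t'$ for all $t>k$, with probability at least $1-2/T$. On this event the algorithm switches only if $\Delta>0$, and $\Delta\le2W_t'$ until it does.

The first $k$ periods cost at most $C\Lambda k$, and later pricing costs at most $C\sqrt{\beta T}$. The remaining strategy regret is at most
$$C+2\sum_{t>k}W_t'\le C\sqrt{\beta\Lambda}\,\big(\sqrt T+T^{1-\rho}k^{\rho-1/2}\big)\le C\sqrt d\,T^{\alpha_2}\log T,$$
where the last step uses $\alpha_2(3/2-\rho)=1-\rho$. ∎
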